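# The price of not knowing the operator norm: sharp sensitivity bounds for span methods in split feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract** Self-adaptive algorithms solve split feasibility problems without using the norm of the operator $A$. We determine what this costs in sensitivity. Let $K(t)$ be the worst local Lipschitz constant of the iterates as functions of the starting point, over problems with $\|A\|\le t$ and initial distance at most one from the solution set. The CQ algorithm tuned to $t$ has $K(t)=1$. We consider deterministic, weakly convergent methods that are not given the norm and work in the span of the vectors obtained from $A$, $A^*$ and exact projections. Every such method satisfies $\int_1^\infty t^{-2}\log K(t)\,dt=\infty$, so $K$ is never polynomially bounded. For regular growth functions this test is exact. We also find the exact tests for gradient methods with memory and for step-size rules, assuming locally bounded coefficients. In the three classes, the borderline orders of $\log K(t)$ are $t/\log t$, $t^2/\log^2t$ and $t^2/\log t$. The weakly convergent safeguarded algorithm of Taddele, Kumam, Sunthrayuth and Gebrie, run with exact projections, has order $t^4$.

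**Keywords** Split feasibility problem · Multiple output sets · Self-adaptive step size · Sensitivity · Lower bound

**Mathematics Subject Classification** 47J25 · 65K10 · 65J15 · 30E10

## 1 Introduction

Let $A:H\to H'$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H$ and $Q\subset H'$ be closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Omega:=C\cap A^{-1}(Q).\tag{1}$$

We always assume $\Omega\ne\emptyset$. The problem with multiple output sets [2] imposes $A_ix\in Q_i$ for $i=1,\dots,N$. Given weights $\vartheta_i>0$, it takes the form (1) with $Ax=(\sqrt{\vartheta_i}A_ix)_i$ and $Q=\prod_i\sqrt{\vartheta_i}\,Q_i$. Write

$$F(x):=\|(I-P_Q)Ax\|^2,\qquad G(x):=A^*(I-P_Q)Ax .$$

Byrne's CQ algorithm [3] is

$$x_{n+1}=P_C(x_n-\tau G(x_n)),\qquad 0<\tau<2/\|A\|^2.\tag{2}$$

Its steps are nonexpansive, so it never amplifies a change in $x_0$. It does require a bound on $\|A\|$. López et al. [4] removed this requirement by taking steps proportional to $F(x_n)/\|G(x_n)\|^2$.

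For multiple output sets, Taddele et al. [5] placed a safeguard $\beta>0$ in the denominator. They use half-space relaxations, which give exact projections when the sets are described by their distance functions. In that case their Algorithm 1 is

$$x_{n+1}=T_nx_n,\qquad T_nx:=x-\rho_1^n(x-P_Cx)-\frac{\rho_2^nF(x)}{\max\{\|G(x)\|,\beta\}^2}\,G(x),\tag{3}$$

where $\rho_i^n\in[a_i,b_i]\subset(0,1)$. Their Algorithm 3, anchored at $x_0$, is

$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)T_nx_n,\tag{4}$$

where $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. They proved that (3) converges weakly and (4) strongly.

The safeguard has a further effect. Near $\Omega$, the map $T_n$ is a gradient step for the convex function $\frac{\rho_1^n}{2}d_C^2+\frac{\rho_2^n}{4\beta^2}F^2$. Close enough to $\Omega$, this step is nonexpansive, whatever the value of $\|A\|$. So (3) recovers part of the stability of (2) without using the norm.

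*Question.* How much of the stability of (2) can a convergent method retain if it is not given $\|A\|$?

We measure stability by the worst local Lipschitz constant $K(t)$ of the maps $x_0\mapsto x_n$, subject to $\|A\|\le t$ and $d(x_0,\Omega)\le1$. We answer the question for three nested classes of deterministic span methods, defined in Section 2. In the two smaller classes the coefficients must be locally bounded. For a regular growth function $\omega$, a weakly convergent method with $\log K=O(\omega)$ exists exactly when the corresponding integral below diverges.

| Class | Integral over $[1,\infty)$ | Attainable $\omega$ | Unattainable $\omega$ |
|---|---|---|---|
| Norm-free methods | $\int\omega(t)\,t^{-2}dt$ | $t/\log t$ | $t/\log^{1+\varepsilon}t$ |
| CQ type, with any memory | $\int\sqrt{\omega(t)}\,t^{-2}dt$ | $t^2/\log^2t$ | $t^2/\log^{2+\varepsilon}t$ |
| Step-size methods | $\int\omega(t)\,t^{-3}dt$ | $t^2/\log t$ | $t^2/\log^{1+\varepsilon}t$ |

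Scheme (3) has $\log K(t)\asymp t^4$. Its exponent can therefore be lowered from $4$ to $2$. Within the CQ class, no step-size rule, anchor or inertial term lowers it further. A primal–dual method reaches exponent $1$, the least possible in the largest class.

The closest earlier results concern particular algorithms or other costs. Yang et al. [6] showed that untuned diminishing steps put an exponential of the smoothness constant into convergence bounds, and that adaptive steps remove it. Our results show that adaptivity within the span model cannot remove it from the sensitivity. The lower bounds for parameter-free methods in [7, 8] concern stochastic convergence rates. For known smoothness constants, Chen et al. [9] related statistical stability to speed. Attia and Koren [10] proved that the sensitivity of Nesterov's method to its starting point grows exponentially with the number of steps. Our lower bounds on $K$ assume no rate of convergence.

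We borrow several ideas. Prescribing curvature along a trajectory is the method of [10]. Disks of contractivity go back to Dahlquist and Jeltsch [11]; see [12] for convex gradient systems. The first integral in the table is the one in Bernstein's weighted approximation problem [13]. After a change of variable, the second is Nikolski's integral for cyclicity of a singular inner function [14, 15], and our majorant argument is of the Keldysh type used in that theory. Algorithms A and B below are classical schemes with suitable step sequences (see [16] for B). Algorithm C combines several momenta, as in [17], and its analysis uses the circle criterion [18].

Section 2 sets up the model. Section 3 proves the three tests and shows that finite sensitivity rules out linear convergence when the work per iteration is bounded. Section 4 treats (3) and (4).

## 2 Preliminaries

For a map $T$, put $\operatorname{lip}T(x):=\limsup_{x'\to x}\|Tx'-Tx\|/\|x'-x\|$. This quantity is submultiplicative under composition.

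**Definition 1** A *norm-free method* started at $x_0$ keeps a list of vectors in $H$ and a list in $H'$, both initially empty. An *operation* applies one of the maps

$$v\mapsto Av,\quad y\mapsto A^*y,\quad v\mapsto P_C(x_0+v)-x_0,\quad y\mapsto P_Q(Ax_0+y)-Ax_0$$

to a vector in the span of the appropriate list and records the result. The iterate $x_n$ is $x_0$ plus a vector in the span of the first list. It is produced after at most $d_n$ operations, where $d_n$ depends only on $n$.

All choices are deterministic functions of $x_0$, $Ax_0$ and the lists so far. No continuity is assumed. The method is *convergent* if $\{x_n\}$ converges weakly to a point of $\Omega$ for every problem and every $x_0$.

**Definition 2** A norm-free method is *of CQ type* if, whenever $C=H$,

$$x_{n+1}=x_0-\sum_{j=0}^nh_{nj}G(x_j).\tag{5}$$

The real coefficients may be chosen adaptively. For each fixed problem, we require $h_{nj}$ to be bounded near every starting point for which $x_0,\dots,x_n\notin\Omega$. The method is a *step-size method* if moreover $h_{nj}=\tau_j$, so that $x_{n+1}=x_n-\tau_nG(x_n)$.

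Scheme (3) is a step-size method, and (4) is of CQ type.

**Definition 3** Write $x_n=X_n(x_0)$. The *sensitivity* of a method is

$$K(t):=\sup\operatorname{lip}X_n(x_0)\in[1,\infty],\qquad t\ge1.$$

The supremum is over all $n\ge0$, all problems with $\|A\|\le t$, and all $x_0$ with $d(x_0,\Omega)\le1$.

**Remark 1** The nondecreasing function $K$ measures the amplification of infinitesimal perturbations at any stage of a run. It is not a measure of the sensitivity of the limit alone. Definition 1 allows a method to estimate $\|A\|$ from the vectors it generates. It excludes probing $A$ with unrelated vectors, such as random ones.

**Definition 4** A *gauge* is a function $\omega(t)=t^\nu\ell(t)$ on $[1,\infty)$, where $0<\nu\le2$, $\ell$ is positive and nonincreasing, and $\ell(2t)/\ell(t)\to1$.

The symbol $\lesssim$ denotes inequality up to a constant factor. Iterating the last condition gives, for each $\eta>0$,

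$$\ell(s)\lesssim(t/s)^\eta\ell(t)\qquad(1\le s\le t).\tag{6}$$

In particular, $\ell(t)\gtrsim t^{-\eta}$ and

$$\lceil\omega(s)\rceil\lesssim\omega(s)\lesssim(s/t)^{\nu/2}\omega(t)\qquad(1\le s\le t).\tag{7}$$

The next lemma collects standard facts. Part (2) is the Baillon–Haddad theorem, and part (3) uses demiclosedness and Opial's lemma.

**Lemma 1** ([19]) *Let $\|A\|\le t$.*

1. *$F$ is convex, $\nabla F=2G$, $G$ is $t^2$-Lipschitz, and $\|G\|^2\le t^2F$.*
2. *If $V$ is the $L$-Lipschitz gradient of a convex function on $H$, then $\langle Vx-Vx',x-x'\rangle\ge\|Vx-Vx'\|^2/L$. Hence $I-\tau V$ is nonexpansive for $0\le\tau\le2/L$.*
3. *The map $V:=G+I-P_C$ satisfies (2) with $L=1+t^2$, and its zero set is $\Omega$. If $Vz_n\to0$ and $\|z_n-p\|$ converges for every $p\in\Omega$, then $\{z_n\}$ converges weakly to a point of $\Omega$.*

## 3 The sensitivity of norm-free methods

**Theorem 1** *Let $\omega$ be a gauge. A convergent method with $\log K=O(\omega)$ exists*

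1. *among norm-free methods if and only if $\int_1^\infty\omega(t)\,t^{-2}\,dt=\infty$;*
2. *among methods of CQ type if and only if $\int_1^\infty\sqrt{\omega(t)}\,t^{-2}\,dt=\infty$;*
3. *among step-size methods if and only if $\int_1^\infty\omega(t)\,t^{-3}\,dt=\infty$.*

Necessity follows from Theorem 2, and sufficiency from Theorems 4–6.

### 3.1 Lower bounds

Let $E=L^2(1/2,1)$ and $(Bf)(s)=sf(s)$. Let $D_r\subset E$ be the closed ball of radius $r\ge0$ about $0$. Regard $\mathbb C$ as a real Euclidean plane inside $W:=\mathbb C\oplus\mathbb R$, and set

$$H=E\oplus\mathbb C,\qquad H'=E\oplus W,\qquad A_t(f,w)=(Bf,tw),\qquad x_0=(\mathbf 1,0).$$

A *test problem of radius $r$* has $A=A_t$ for some $t\ge0$, $C=H$, and a closed convex set $Q$ with

$$D_r\times\{0\}\subset Q\subset D_r\times W.\tag{8}$$

Then $\|A_t\|=\max\{1,t\}$, $0\in\Omega$ and $\|x_0\|<1$.

By (8), $P_Q(f,0)=(P_{D_r}f,0)$, which is a multiple of $(f,0)$. So all vectors in the run from $x_0$ have second component zero. In particular, *this run depends on $r$, but not on $t$ or on the choice of $Q$*.

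By induction, after $d$ operations the first list consists of even polynomials in $s$ that vanish at $0$, and the second consists of odd polynomials. All have degree at most $d$. Hence

$$x_n=(p_n(s^2),0),\qquad p_n(0)=1,\qquad 2\deg p_n\le d_n .$$

Let $\mathcal R_r$ be the set of those $p_n$ for which $x_0,\dots,x_{n-1}\notin\Omega$, and let $\mathcal R_+=\bigcup_{r>0}\mathcal R_r$. When $r=0$, no iterate is a solution, so $\mathcal R_0$ contains every $p_n$.

**Lemma 2** *For a convergent method, neither $\mathcal R_0$ nor $\mathcal R_+$ is uniformly bounded on $\{\lambda\in\mathbb C:|\lambda|\le2\}$.*

*Proof* Suppose $\mathcal R_r$ is bounded there. The run either reaches $\Omega$ or converges weakly to a point of $\Omega$ without reaching it. In both cases, Montel's theorem gives a holomorphic function $f_r$ on $|\lambda|<2$ with the same bound, with $f_r(0)=1$, and with $\|sf_r(s^2)\|_E\le r$. For $r=0$ this contradicts the identity theorem. For $\mathcal R_+$, let $r\downarrow0$ and apply Montel's theorem again to reach the same contradiction. □

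We now show that $K$ bounds these polynomials.

**Lemma 3** *For every norm-free method, $|p_n(t^2)|\le K(\max\{1,t\})$ for all $p_n\in\mathcal R_0$ and $t\ge0$.*

*Proof* Assume that the right side is finite. Take $A=A_t$ and $Q=\{0\}$, and start from $x_0^\varepsilon=(\mathbf 1,\varepsilon)$. By Definition 1,

$$x_n^\varepsilon=p^\varepsilon(A^*A)x_0^\varepsilon=(p^\varepsilon(s^2),\varepsilon p^\varepsilon(t^2))$$

for a polynomial $p^\varepsilon$ of degree at most $d_n$. Since $x_n^\varepsilon\to x_n$ as $\varepsilon\downarrow0$, the first components show that $p^\varepsilon\to p_n$ coefficientwise. The second components give $|p_n(t^2)|\le\limsup\|x_n^\varepsilon-x_n\|/\varepsilon$. □

For methods of CQ type, a suitable choice of $Q$ extends this bound to a complex disk.

**Lemma 4** *Let $r>0$. Let $y_j\in E\setminus D_r$ be finitely many points on distinct rays from $0$, and let $\Pi_j$ be orthogonal projections in $W$. There is a closed convex set $Q$ satisfying (8) such that, for each $j$,*

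$$(I-P_Q)(y,w)=(y-P_{D_r}y,\ \Pi_jw)\quad\text{for all }(y,w)\text{ near }(y_j,0).$$

*Proof* Write $P=P_{D_r}$ and $Z_j=\{z\in D_r:\|z-Py_j\|\le\eta\}$. For $i\ne j$ we have $\langle y_j-Py_j,Py_i-Py_j\rangle<0$. So we can choose $\eta,c>0$ such that

$$\langle y-Py,z-Py\rangle\le-c\quad\text{whenever }\|y-y_j\|\le\eta,\ z\in Z_i,\ i\ne j.$$

Let $Q$ be the closed convex hull of $D_r\times\{0\}$ and the sets $Z_i\times\{w'\in\ker\Pi_i:\|w'\|\le1\}$.

Suppose $\|y-y_j\|\le\eta$ and $\|w\|\le\min\{1,c\}$. Then $q=(Py,w-\Pi_jw)$ belongs to $Q$. For each generating point $(z,w')$,

$$\langle(y,w)-q,(z,w')-q\rangle=\langle y-Py,z-Py\rangle+\langle\Pi_jw,w'\rangle .$$

The first term is nonpositive. The second vanishes unless the point comes from a set with index $i\ne j$, and in that case the sum is at most $-c+\|w\|\le0$. Hence $q=P_Q(y,w)$. □

**Lemma 5** *Consider a method of CQ type. Let $p_n\in\mathcal R_r$ with $r>0$, and let $t\ge1$. Then*

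$$|p_n(\lambda)|\le K(t)\quad\text{whenever }|\lambda|^2\le t^2\operatorname{Re}\lambda.\tag{9}$$

*For a step-size method, the steps of this run also satisfy*

$$\prod_{j<n}\max\{1,|1-\tau_jt^2|\}\le K(t),\qquad |p_n(\lambda)|\le\exp\Big(|\lambda|\sum_{j<n}|\tau_j|\Big).\tag{10}$$

*Proof* Assume $K(t)<\infty$. For $j<n$, put $y_j=sp_j(s^2)$ and $\theta_j=1-r/\|y_j\|\in(0,1)$. Then $G(x_j)=(\theta_js^2p_j(s^2),0)$. Since $p_j(0)=1$, two points $y_i,y_j$ lie on the same ray only if $x_i=x_j$. So Lemma 4 applies to any projections $\Pi_j$ that depend only on the point $x_j$.

Use the resulting $Q$ with $A=A_t$, and start from $(\mathbf 1,\varepsilon)$. The perturbed iterates tend to the original ones as $\varepsilon\downarrow0$. By local boundedness, their coefficients $h_{kj}$, $j\le k<n$, converge to limits $\bar h_{kj}$ along some sequence $\varepsilon\downarrow0$. The first components of (5) then give the polynomial identities

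$$p_{k+1}(\lambda)=1-\sum_{j\le k}\bar h_{kj}\theta_j\lambda p_j(\lambda).\tag{11}$$

Let $\pi:W\to\mathbb C$ be the orthogonal projection. Near $x_j$, the second component of $G(f,w)$ is $t^2\pi\Pi_jw$. Thus the second components of the iterates, divided by $\varepsilon$, converge to numbers $w_k$ satisfying

$$w_0=1,\qquad w_{k+1}=1-t^2\sum_{j\le k}\bar h_{kj}\,\pi\Pi_jw_j,\qquad|w_n|\le K(t).\tag{12}$$

To prove (9), put $\mu_j=\theta_j\lambda/t^2$ and $\delta_j=p_j(\lambda)$. Then $|\mu_j|^2\le\operatorname{Re}\mu_j$. Let $\Pi_j$ project onto the real span of

$$\xi_j=\Big(\mu_j\delta_j,\ |\delta_j|\sqrt{\operatorname{Re}\mu_j-|\mu_j|^2}\Big)\in W.$$

Since $\langle\xi_j,\delta_j\rangle=\|\xi_j\|^2$, we have $\Pi_j\delta_j=\xi_j$. Therefore $t^2\pi\Pi_j\delta_j=\theta_j\lambda\delta_j$. Comparing (11) with (12) gives $w_k=p_k(\lambda)$ by induction, and (9) follows.

For a step-size method, $\bar h_{kj}=\tau_j$ because $G(x_j)\ne0$. Also $p_n(\lambda)=\prod_{j<n}(1-\tau_j\theta_j\lambda)$, which gives the second bound in (10). The points $x_j$ with $\tau_j\ne0$ are distinct, since their degrees differ. Take $\Pi=I$ at those $x_j$ for which $|1-\tau_jt^2|>1$, and $\Pi=0$ at all other points. Then (12) gives the first bound. □

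**Theorem 2** *Consider a convergent norm-free method.*

1. *It satisfies $\int_1^\infty t^{-2}\log K(t)\,dt=\infty$.*
2. *If it is of CQ type and $\log K=O(\omega)$ for a gauge $\omega$, then $\int_1^\infty t^{-2}\sqrt{\omega(t)}\,dt=\infty$.*
3. *If it is a step-size method, then $\int_1^\infty t^{-3}\log K(t)\,dt=\infty$.*

*Proof* In each case we suppose that the integral is finite and contradict Lemma 2.

(1) Every nonzero polynomial $q$ satisfies Poisson's inequality

$$\log|q(z)|\le\int_{\mathbb R}\frac{|\operatorname{Im}z|}{\pi|z-s|^2}\log|q(s)|\,ds\qquad(z\notin\mathbb R).\tag{13}$$

For $|z|\le2$ and $|s|\ge4$, the kernel is at most $3/s^2$. Apply (13) to $q(z)=p(z^2)$ with $p\in\mathcal R_0$. By Lemma 3 and continuity,

$$\log|q(z)|\le\log K(4)+6\int_4^\infty s^{-2}\log K(s)\,ds\qquad(|z|\le2).$$

So $\mathcal R_0$ is uniformly bounded on $|\lambda|\le2$.

(3) Let $p_n\in\mathcal R_+$. By (10),

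$$\log K(t)\ge(\log2)\,\#\{j<n:|\tau_j|t^2\ge3\}.$$

Integrating against $t^{-3}dt$ bounds $\sum_{j<n}\min\{1,|\tau_j|/3\}$ independently of $n$ and $r$. Also $|\tau_j|\le1+K(1)$ by (10). Hence $\sum_{j<n}|\tau_j|$ is uniformly bounded, and so is $\mathcal R_+$ on $|\lambda|\le2$.

(2) If $\nu<2$, replace $\omega$ by $t^2/\log^4(et)$. We may thus assume $\nu=2$. The numbers $\gamma_k=\sqrt{\ell(2^{k/2})}$, $k\ge0$, are then summable. Put

$$\Gamma_k=\sum_{j\ge k}\gamma_j,\qquad w_k=\gamma_k\Gamma_k,\qquad\eta_k=\frac{\gamma_k}{16\Gamma_k}.$$

We have $\sum_{j\ge k}w_j\le\Gamma_k^2$. By (6), the ratios $\eta_{k+1}/\eta_k$ are bounded above and bounded away from zero. For $p\in\mathcal R_+$, inequality (9) with $t^2=|\lambda|^2/\operatorname{Re}\lambda$ gives

$$\log|p(\lambda)|\lesssim\gamma_k^2|\lambda|^2/\operatorname{Re}\lambda\qquad(|\lambda|\ge2^k,\ \operatorname{Re}\lambda>0).\tag{14}$$

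Here and below, constants are independent of $p$ and $k$.

Let $U$ be the union of $\{|\lambda|\le1,\ \operatorname{Re}\lambda\le\eta_0\}$ and the sets

$$U_k=\{2^k\le|\lambda|\le2^{k+1},\ \operatorname{Re}\lambda\le\eta_k|\lambda|\},\qquad k\ge0.$$

The function

$$u(\lambda)=\sum_{j\ge0}w_j2^j\operatorname{Re}\frac{\lambda}{\lambda-2^j}=\sum_{j\ge0}w_j2^j\,\frac{|\lambda|^2-2^j\operatorname{Re}\lambda}{|\lambda-2^j|^2}$$

is harmonic near the closed set $U$. On $U_k$, each term with $j\le k$ is at least $w_j2^j/2$. Each term with $j>k$ is at least $-2w_j\eta_k|\lambda|$, because $|\lambda-2^j|^2\ge4^j(1-\eta_k^2)\ge4^j/2$. Consequently,

$$u\ge\tfrac12\,2^kw_k-4\cdot2^k\eta_k\Gamma_k^2=\tfrac14\,2^kw_k\quad\text{on }U_k.\tag{15}$$

A point $\lambda\in\partial U\cap U_k$ with $|\lambda|>2$ satisfies

$$\operatorname{Re}\lambda\ge\min\{\eta_{k-1},\eta_k,\eta_{k+1}\}|\lambda|\gtrsim\eta_k|\lambda|.$$

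At such points, (14) and (15) give $\log|p|\le c_1u$ for a constant $c_1>0$.

A point with $|\lambda|\le2$ that is not interior to $U$ satisfies $\operatorname{Re}\lambda\ge\min\{\eta_0,\eta_1\}$. At these points, (9) bounds $|p|$ uniformly. Thus $\log|p|-c_1u\le c_2$ on all of $\partial U$.

By (6), $2^kw_k\ge2^k\gamma_k^2\gtrsim2^{k/2}$. So the subharmonic function $\log|p|-c_1u$ tends to $-\infty$ at infinity in $U$. By the maximum principle, it is at most $c_2$ throughout $U$. We have now bounded $\mathcal R_+$ on the disk $|\lambda|\le2$, both inside and outside $U$. □

Even finiteness of $K$ restricts the speed of a method.

**Theorem 3** *Suppose a norm-free method has $d_n=O(n)$ and $K(t)<\infty$ for all $t$. On the test problem with $t=1$ and $Q=\{0\}$, it satisfies $\liminf\|x_n\|^{1/n}\ge1$. Thus it fails to converge linearly for an equation $Ax=0$ with $\frac12\|x\|\le\|Ax\|\le\|x\|$.*

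*Proof* Fix $T\ge4$ and let $q(z)=p_n(z^2)/K(T)$. By Lemma 3, $|q|\le1$ on $[-T,T]$. Chebyshev's inequality gives $|q(s)|\le(2|s|/T)^{d_n}$ for real $|s|\ge T$.

Average (13) over the circle $|z|=2$. The left side is at least $\log|q(0)|=-\log K(T)$. The averaged kernel is at least $4/(9\pi^2)>1/25$ on $[1/2,1]$, and at most $3/s^2$ for $|s|\ge4$. Using Jensen's inequality in the last step, we get

$$-\log K(T)\le\frac1{25}\int_{1/2}^1\log|q|\,ds+\frac{11d_n}{T}\le\frac{\log(2\|x_n\|^2)}{100}+\frac{11d_n}{T}.$$

Divide by $n$, let $n\to\infty$, and then let $T\to\infty$. □

### 3.2 Algorithms attaining the bounds

In this subsection $\|A\|\le t$, $t\ge1$, $L=1+t^2$ and $V=G+I-P_C$. The algorithms depend on the gauge but not on $t$. Note that $V=G$ when $C=H$.

---

**Algorithm A** (step-size method). Let $\{\tau_n\}$ list the numbers $4^{-k}$, $k=0,1,\dots$, with $4^{-k}$ repeated $\lceil\omega(2^k)\rceil$ times. Set $x_{n+1}=x_n-\tau_nVx_n$.

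---

**Theorem 4** *If $\omega$ is a gauge with $\int_1^\infty\omega(t)t^{-3}dt=\infty$, then Algorithm A is convergent and $\log K=O(\omega)$.*

*Proof* Steps with $2^k\ge t$ are nonexpansive. Hence, by (7),

$$\log K(t)\le\sum_{2^k<t}\lceil\omega(2^k)\rceil\log(1+2t^24^{-k})\lesssim\omega(t).$$

Once $\tau_nL\le1$, Lemma 1(2) gives $\|Vx_{n+1}\|\le\|Vx_n\|$ and

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tau_n\|Vx_n\|^2/L\qquad(p\in\Omega).$$

The hypothesis implies $\sum\tau_n=\infty$, so $Vx_n\to0$. Lemma 1(3) completes the proof. □

If $\int_1^\infty\omega(t)t^{-2}dt=\infty$, then $\nu\ge1$. If $\nu>1$, then $t=O(\omega)$, and we may use the gauge $t$ instead. So for Theorem 1(1) it suffices to treat $\nu=1$.

---

**Algorithm B** (primal–dual method). Let $\{\tau_n\}$ list the numbers $2^{-k}$, $k=0,1,\dots$, with $2^{-k}$ repeated $\lceil\omega(2^k)\rceil$ times. Put $z_0=x_0$, $y_0=0$ and $S_n=\sum_{j\le n}\tau_j$. Set

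$$z_{n+1}=P_C(z_n-\tau_nA^*y_n),\qquad y_{n+1}=\tau_n(I-P_Q)(Az_n+y_n/\tau_n),\qquad x_n=\frac1{S_n}\sum_{j\le n}\tau_jz_j .$$

---

**Theorem 5** *If $\omega$ is a gauge with $\nu=1$ and $\int_1^\infty\omega(t)t^{-2}dt=\infty$, then Algorithm B is convergent and $\log K=O(\omega)$.*

*Proof* We have $S_n\to\infty$ and $\sum\tau_n^2<\infty$. Each step first applies $(z,y)\mapsto(z-\tau_nA^*y,\ y+\tau_nAz)$, which has norm at most $(1+\tau_n^2t^2)^{1/2}$. It then applies the nonexpansive map $P_C\times(I-P_{\tau_nQ})$. Therefore

$$\log K(t)\le\tfrac12\sum_k\lceil\omega(2^k)\rceil\log(1+t^24^{-k}).$$

By (7), the terms with $2^k\le t$ sum to $O(\omega(t))$. The others sum to at most a constant times $t^2\ell(t)\sum_{2^k>t}2^{-k}\le2\omega(t)$.

Every step fixes $(p,0)$ for $p\in\Omega$. Since $\sum\tau_n^2<\infty$, the sequence $\|z_n-p\|^2+\|y_n\|^2$ converges. Summing the relations $\tau_jAz_j+y_j-y_{j+1}\in\tau_jQ$ gives $Ax_n-y_{n+1}/S_n\in Q$. Also $d_C(x_n)\le\tau_0d_C(x_0)/S_n$. So all weak cluster points of the bounded sequence $\{x_n\}$ lie in $\Omega$.

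For $p,p'\in\Omega$, the sequence $\langle z_n,p-p'\rangle$ converges. Hence $\langle x_n,p-p'\rangle$ converges too, and the weak cluster point is unique. □

Now let $\int_1^\infty\sqrt{\omega(t)}\,t^{-2}dt=\infty$. Then $\nu=2$, and the numbers $\gamma_k:=\sqrt{\ell(2^k)}$ have infinite sum. Split the positive integers into consecutive blocks $J=\{k_0,\dots,k_1\}$ with $k_1\ge3k_0$ and $\Gamma:=\sum_{j\in J}\gamma_j\ge1$. For each block define

$$\Gamma_k=\sum_{j\in J,\ j\ge k}\gamma_j,\qquad w_k=\frac{\gamma_k\Gamma_k}{\Gamma^2},\qquad\bar w=\sum_{k\in J}w_k,\qquad h(s)=\sum_{k\in J}w_k(1-e^{-2^ks}).$$

Put $b=2^{k_1}$ and $M=4b^3$. Expanding $\Gamma_k^2$ shows that

$$\tfrac12\Gamma_k^2\le\sum_{j\in J,\ j\ge k}\gamma_j\Gamma_j\le\Gamma_k^2.\tag{16}$$

So $\frac12\le\bar w\le1$. On $[0,\infty)$, the function $h$ is $b$-Lipschitz, with $h(0)=0$ and $0\le h\le1$.

---

**Algorithm C** (CQ-type method with memory). Run one phase for each block, in order. From its initial point $v_0$, a phase computes

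$$v_i=v_0-\frac1M\sum_{j<i}h\Big(\frac{i-j}M\Big)Vv_j\quad(0<i<M),\qquad v_M=v_0-\frac{\bar w}M\sum_{j<M}Vv_j .$$

The first phase starts at $x_0$, and each later phase starts at the preceding $v_M$. The sequence $\{x_n\}$ lists all these points.

---

**Lemma 6** *There is a constant $c_0>0$, the same for all blocks, such that the Laplace transform of $h$ satisfies*

$$\operatorname{Re}\hat h(z)\ge-c_0\,\ell(\sigma)/\sigma\qquad(\sigma:=\operatorname{Re}z\ge1).$$

*Proof* We have $\hat h(z)=\sum_{j\in J}w_j2^j/(z(z+2^j))$, and

$$\operatorname{Re}\frac{2^j}{z(z+2^j)}\ge\frac{\sigma4^j}{|z|^2|z+2^j|^2}-\frac{2^j}{|z+2^j|^2}.$$

Choose $k\ge0$ with $2^{k-1}<|z|\le2^k$. The first fraction on the right is positive, and it is at least $\sigma/(4|z|^2)$ when $j\ge k$. The second is at most $2^{1-|j-k|}/|z|$. By (16),

$$\Gamma^2\operatorname{Re}\hat h(z)\ge\frac{\sigma\Gamma_k^2}{8|z|^2}-\frac2{|z|}\sum_{j\in J}2^{-|j-k|}\gamma_j\Gamma_j .$$

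For $j\ge k$ we have $\gamma_j\Gamma_j\le\gamma_k\Gamma_k$. For $j=k-d$ with $d>0$, we have $\Gamma_j\le\Gamma_k+d\gamma_j$, and (6) gives $\gamma_j\lesssim2^{d/8}\gamma_k$. So the last sum is at most $c(\gamma_k\Gamma_k+\gamma_k^2)$, where $c$ depends only on the gauge. With $X=\Gamma_k/|z|$, we obtain

$$\Gamma^2\operatorname{Re}\hat h(z)\ge\frac\sigma8X^2-2c\gamma_kX-\frac{2c\gamma_k^2}\sigma\ge-(8c^2+2c)\frac{\gamma_k^2}\sigma .$$

The claim follows because $\Gamma\ge1$ and $\gamma_k^2\le\ell(\sigma)$. □

**Lemma 7** *For two runs of one phase, put $\delta_i=v_i-v_i'$, $g_i=Vv_i-Vv_i'$ and $\|g\|_2^2=\frac1M\sum_{i<M}\|g_i\|^2$. Then $\|\delta_i-\delta_0\|\le\|g\|_2$ for all $i\le M$. Moreover:*

1. *If $2^{k_0}\ge4L$, then $\|\delta_M\|^2\le\|\delta_0\|^2-\|g\|_2^2/(2L)$.*
2. *For $\sigma=\sqrt{2Lb}$, we have $\max_{i\le M}\|\delta_i\|\le3Le^\sigma\|\delta_0\|$.*
3. *If $b^2\ge L$, the bound in (2) also holds for every $\sigma\ge1$ with $c_0\ell(\sigma)/\sigma\le1/(4L)$.*

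*Proof* The first assertion follows from $h,\bar w\le1$. Regard $\delta$ and $g$ as step functions on $[0,1)$, with values $\delta_i$ and $g_i$ on $[i/M,(i+1)/M)$. Since $h$ is $b$-Lipschitz and $h(0)=0$,

$$\delta(s)=\delta_0-\int_0^s\big(h(s-s')+e(s,s')\big)g(s')\,ds',\qquad|e|\le\frac bM=\frac1{4b^2}.\tag{17}$$

By Lemma 1, $\langle g,\delta\rangle\ge\|g\|^2/L$ pointwise.

(1) Let $\zeta(s)=\delta_0-\bar w\int_0^sg$, so that $\zeta(1)=\delta_M$. The function $\bar w-h$ has $L^1$ norm at most $2^{-k_0}$. By (17) and Young's inequality,

$$\|\delta-\zeta\|_2\le\big(2^{-k_0}+\tfrac1{4b^2}\big)\|g\|_2\le\frac{\|g\|_2}{2L}.$$

Therefore

$$\|\delta_M\|^2-\|\delta_0\|^2=-2\bar w\int_0^1\langle g,\zeta\rangle\le-\frac{\bar w}{L}\|g\|_2^2\le-\frac{\|g\|_2^2}{2L}.$$

(2) Since $h(s)\le bs$,

$$\|\delta_i\|\le\|\delta_0\|+\frac{Lb}{M^2}\sum_{j<i}(i-j)\|\delta_j\|\qquad(i<M).$$

Using $\sum_{m\ge1}me^{-\sigma m/M}\le M^2/\sigma^2$, induction gives $\|\delta_i\|\le2e^{\sigma i/M}\|\delta_0\|$ for $i<M$. It follows that $\|\delta_M\|\le(1+2Le^\sigma)\|\delta_0\|$.

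(3) Let $g_\sigma(s)=e^{-\sigma s}g(s)$ on $[0,1)$ and $h_\sigma(s)=e^{-\sigma s}h(s)$ on $[0,\infty)$, both extended by zero. By Plancherel's theorem and Lemma 6,

$$\int\langle g_\sigma,h_\sigma*g_\sigma\rangle\ge-\frac{\|g_\sigma\|_2^2}{4L}.$$

Pair (17) with $e^{-2\sigma s}g(s)$ and integrate. This gives

$$\frac1L\|g_\sigma\|_2^2\le\|\delta_0\|\,\|g_\sigma\|_2+\Big(\frac1{4L}+\frac1{4b^2}\Big)\|g_\sigma\|_2^2.$$

Hence $\|g\|_2\le e^\sigma\|g_\sigma\|_2\le2Le^\sigma\|\delta_0\|$. The first assertion now gives the bound. □

**Theorem 6** *If $\omega$ is a gauge with $\int_1^\infty\sqrt{\omega(t)}\,t^{-2}dt=\infty$, then Algorithm C is convergent and $\log K=O(\omega)$.*

*Proof* Call a phase *late* if $2^{k_0}\ge4L$. At most $\log_2(4L)$ phases are not late, and they come first.

Apply Lemma 7(1) with the second run constant at $p\in\Omega$. The distances from the initial points of the late phases to $p$ are nonincreasing, and $\|g\|_2\to0$ along these phases. Within a phase, $\|v_i-v_0\|\le\|g\|_2$, and so $\|Vv_0\|\le(1+L)\|g\|_2$. By Lemma 1(3), the initial points converge weakly to a solution. The whole sequence has the same weak limit.

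Since $K$ is nondecreasing, it suffices to bound it for large $t$. We treat three kinds of phases.

- Completed late phases are nonexpansive. An unfinished late phase contributes a factor at most $1+\sqrt{2L}$.
- By Lemma 7(2), a phase with $b^2<L$ contributes at most $3L\exp(\sqrt2L^{3/4})$.
- The remaining phases have $k_1\ge\frac12\log_2L$ and $k_0<\log_2(4L)$. Since $k_1\ge3k_0$ in every block, there are at most two of them when $L\ge16$. For these take $\sigma=4c_0L\ell(t)$. For large $t$ we have $\sigma\ge t$, so $\ell(\sigma)\le\ell(t)$ and Lemma 7(3) applies.

Multiplying the factors and using (6), we obtain

$$\log K(t)\le8c_0L\ell(t)+O(L^{3/4}\log L)=O(\omega(t)).\qquad\square$$

This completes the proof of Theorem 1.

## 4 Application to the safeguarded algorithms

**Theorem 7** *Fix $\beta$ and the parameter sequences in (3) and (4). As $t\to\infty$, scheme (3) satisfies $\log K(t)\asymp t^4$, and scheme (4) satisfies $\log K(t)\gtrsim t^4$. The lower bounds already hold for linear equations in $\mathbb R^2$.*

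*Proof* We first prove the upper bound for (3). Write $F_n=F(x_n)$, $G_n=G(x_n)$ and $m_n=\max\{\|G_n\|,\beta\}$. Inequality (31) of [5] implies

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2a_2(1-b_2)F_n^2/m_n^2\qquad(p\in\Omega).\tag{18}$$

*Case 1: $5t^2F_n<\beta^2$.* Here $\|G\|<\beta$ near $x_n$. Consider the convex function

$$\Psi(x)=\frac{\rho_1^n}2d_C^2(x)+\frac{\rho_2^n}{\beta^2}\Big(\frac{F_n}2F(x)+\langle G_n,x\rangle^2\Big).$$

Its gradient has Lipschitz constant at most $1+3t^2F_n/\beta^2<2$, so $S=I-\nabla\Psi$ is nonexpansive. The product rule gives

$$T_nx-T_nx_n=Sx-Sx_n+o(\|x-x_n\|).$$

Hence $\operatorname{lip}T_n(x_n)\le1$.

*Case 2: $5t^2F_n\ge\beta^2$.* The map $I-\rho_1^n(I-P_C)$ is nonexpansive. By Lemma 1(1),

$$\operatorname{lip}T_n(x_n)\le1+\frac{2\|G_n\|^2}{m_n^2}+\frac{t^2F_n}{m_n^2}+\frac{2t^2F_n\|G_n\|}{m_n^3}\le1+\frac{5t^2F_n}{\beta^2}.$$

In this case $m_n^2\le5t^2F_n$. Take $p=P_\Omega x_0$ in (18). Since $d(x_0,\Omega)\le1$, the sum of $F_n$ over all indices in Case 2 is at most $5t^2/(2a_2(1-b_2))$. Combining the two cases gives

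$$\log K(t)\le\frac{25\,t^4}{2a_2(1-b_2)\beta^2}.$$

For the lower bounds, regard (3) as (4) with $\alpha_n=0$. Since $\sup\alpha_n<1$, we can choose $D>0$ with $(1-\sup\alpha_n)(a_2D/4-1)\ge3$. Let

$$C=\mathbb R^2,\quad Q=\{0\},\quad A=\operatorname{diag}(s,t),\quad s^2=D\beta^2/t^2,\quad x_0=(1,0).$$

Take $t$ so large that $s\le t$ and $s^2<\beta$, and put $\kappa=s^4/\beta^2<1$. By induction, $x_n=(\xi_n,0)$ with $0\le\xi_n\le1$, and

$$\|G_n\|<\beta,\qquad\tau_n:=\rho_2^nF_n/\beta^2=\rho_2^nD\xi_n^2/t^2,\qquad\xi_{n+1}\ge\xi_n-\kappa .$$

So $\xi_n\ge\frac12$ and $\tau_nt^2\ge a_2D/4$ for $n\le1/(2\kappa)$.

The iteration is smooth near this run. Let $\delta_n$ be the derivative of the second coordinate of $x_n$ with respect to that of $x_0$. Then

$$\delta_0=1,\qquad\delta_{n+1}=\alpha_n+(1-\alpha_n)(1-\tau_nt^2)\delta_n .$$

Hence $|\delta_{n+1}|\ge3|\delta_n|-1\ge2|\delta_n|$ for $n\le1/(2\kappa)$. It follows that

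$$\log K(t)\ge\frac{\log2}{2\kappa}=\frac{\log2}{2D^2\beta^2}\,t^4.\qquad\square$$

**Remark 2** The safeguard is what makes $K$ finite. Use instead the step $\rho_nF(x_n)/(2\|G(x_n)\|^2)$ of [4] on the same planar problem, with $s$ now free. The first step multiplies a small second coordinate by $1-\rho_0t^2/(2s^2)$, to first order. Letting $s\to0$ shows that $K(t)=\infty$ for every $t$. By Theorem 3, no norm-free method with $d_n=O(n)$ can have finite $K$ and also converge linearly on all well-conditioned linear equations.

**Remark 3** Theorems 1 and 7 hold for each fixed number $N$ of output sets, with $t$ bounding the norm of the stacked operator from Section 1. For the lower bounds, take $A_i=0$ and let $Q_i$ be the whole space for $i\ge2$. The same choice covers the generalized split feasibility problem in the reduced form of [5, Section 4].
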